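\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\out}{out}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Composition Lower Bound for Multi-Layer SSMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that multi-layer state-space models (SSMs) need depth
to compose functions. Zubi\'c, Li, Wang and Scaramuzza showed that an $L$-layer SSM
with state dimension $d$ and precision $p$ can compose $L+3$ functions on $N$ points,
with bounded error, only if $d^2p=\Omega(N/L^3)$. Their proof passes through two
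communication models and ends by invoking a randomized pointer-chasing lower bound.
Ours works directly with the hidden states and uses no outside result beyond Jensen's
inequality. It also gives more: composing just $L$ functions requires
$d^2p\ge (N-1)/(60L^2)$. The known $(K+1)$-layer construction for $K$ functions
therefore has exactly the optimal depth.
\end{abstract}

\section{Introduction}

State-space models such as S4~\citep{gu2022} and Mamba~\citep{gu2024} are stacks of
recurrent layers, each affine in its own hidden state. This structure makes them fast
to train, but it means that a layer cannot use the value it stores to choose its own
update. Only the layers above it can do so. One therefore expects a chain of dependent
table lookups to cost one layer per lookup.

\citet{zubic2026} confirmed this up to an additive constant. Their main theorem says
that an $L$-layer SSM composing $L+3$ functions on $[N]=\{1,\dots,N\}$ with error at
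most $1/3$ has $d^2p=\Omega(N/L^3)$. They simulate the SSM by a multi-party protocol,
merge the players into two, and reschedule the simultaneous rounds as alternating
messages. They then apply the pointer-chasing theorem of \citet{mao2025}, whose own
proof rests on density-restoring partitions and a potential argument along the protocol
tree. This prompts the question: \emph{can the bound be read off from the recurrence
itself?}

\paragraph{This work.}
We show that it can.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item \textbf{A direct proof (Theorem~\ref{thm:main}).}
Two short lemmas and a union bound give the theorem of \citet{zubic2026} for all $N$
and $L$, including randomized models.
\item \textbf{A better dependence on depth.}
The same proof gives $N/L^2$ in place of $N/L^3$, one of the improvements asked for in
their open problem Q2.
\item \textbf{An exact depth hierarchy (Corollary~\ref{cor:depth}).}
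The bound holds for every number $K\ge L$ of functions, with no parity condition, and
so meets their upper bound.
\end{enumerate}

\paragraph{Techniques.}
After the $i$th table we look only at the \emph{lowest $i$ layers}, and show that they
have little information about the current pointer. These layers, together with the next
table, decide the affine maps that the lowest $i+1$ layers apply while that table is
read. The maps have short descriptions, so they give away few entries of the table, and
the pointer is unlikely to land on one of those. This carries the claim from $i$ to
$i+1$. At $i=L$ it covers the whole network. Each table is independent of everything
examined before it, so there is no transcript or rectangle to maintain.

\paragraph{Organization.}
Section~\ref{sec:related} credits the ideas we use and Section~\ref{sec:setup} fixes
the model. Section~\ref{sec:lower} contains the proof, Section~\ref{sec:upper} derives
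the hierarchy, and Section~\ref{sec:discussion} comments on scope.
Appendix~\ref{app:precision} settles a point about finite precision.

\section{Related Work}\label{sec:related}

\paragraph{Limitations of state-space models.}
The model, the task, and the observation that a layer acts on a block of tokens through
one affine map with $O(d^2)$ coefficients are taken from \citet{zubic2026}.
\citet{kozachinskiy2026} combine the same observation with VC dimension to show that one
small SSM layer cannot perform a single lookup, even at infinite precision, when its
maps have low arithmetic complexity. We stay with finite precision and allow arbitrary
maps and any number of layers.

\paragraph{Communication complexity and pointer chasing.}
The plan of showing, step by step, that the current pointer remains nearly uniform goes
back to \citet{nisan1993}. For $k$ steps they obtained the randomized bound
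$\Omega(N/k^2-k\log N)$, which \citet{yehudayoff2020} raised to $\Omega(N/k-k\log N)$
and \citet{mao2025} to $\Omega(N/k+k)$. \citet{viola2025} gave a very short proof for
deterministic protocols, which does not cover bounded error.

The closest argument to ours is that of \citet{mao2025}. From it we borrow the union
bound over the first step at which the pointer meets a revealed entry. Both they and
\citet{viola2025} fix overly likely entries repeatedly, tracking the density of the
remaining inputs. We need no such process: because a stream presents each table once,
we can discard all overly likely values at one stroke. We neither use nor reprove the
two-party bound.

\paragraph{Truncating likelihood ratios.}
Lemma~\ref{lem:exposed} combines two familiar ideas. One is that a short message carries
little information about a typical coordinate of a uniformly random string. The other
is that small relative entropy makes large likelihood ratios rare, as in the substate
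theorem of \citet{jain2007}. We claim no novelty for either, and prove the form we need.

\section{Preliminaries}\label{sec:setup}

The two definitions below are those of \citet{zubic2026}.

\begin{definition}[Multi-layer SSM]\label{def:ssm}
An $L$-layer SSM of state dimension $d$ reads tokens $x_1,\dots,x_n$, sets
$y_{0,t}=\emb(x_t,t)$, and computes, for $\ell=1,\dots,L$,
\begin{equation}\label{eq:ssm}
h_{\ell,t}=A_{\ell,t}h_{\ell,t-1}+B_{\ell,t}y_{\ell-1,t},
\qquad
y_{\ell,t}=\out_{\ell,t}(h_{\ell,t},y_{\ell-1,t}).
\end{equation}
The states $h_{\ell,t}$ have $d$ coordinates, and the initial states $h_{\ell,0}$ are
fixed. The maps $\emb$ and $\out_{\ell,t}$ are arbitrary, and the matrices
$A_{\ell,t},B_{\ell,t}$ are arbitrary functions of $\ell,t,n$ and $y_{\ell-1,t}$.
Scalars, including state coordinates, have $p$ bits. The answer is $y_{L,n}$.
A randomized SSM is a distribution over such models with the same $L,d,p$.
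\end{definition}

\begin{remark}[Finite precision]\label{rem:precision}
Over a block of tokens, the updates of one layer compose to an affine map $T$. We use
precision only through the following fact: $T$ has a \emph{code} of at most
\[
b:=4d^2p
\]
bits, depending on $T$ alone, which together with the state entering the block
determines the state leaving it. In the accounting of \citet{zubic2026}, as in
arithmetic modulo $2^p$, the code is the list of the $d^2+d$ coefficients of $T$.
If \eqref{eq:ssm} is instead read over the reals, these coefficients may outgrow $p$
bits. Appendix~\ref{app:precision} gives a code for that case.
\end{remark}

\begin{definition}[$K$-function composition]\label{def:task}
Given $a\in[N]$ and $f_1,\dots,f_K:[N]\to[N]$, define the pointers $v_0=a$ and
$v_i=f_i(v_{i-1})$. The stream consists of $a$ followed by $K$ blocks. Block $i$ is the
table $f_i(1),\dots,f_i(N)$ and ends at time $t_i=1+iN$. The required answer is $v_K$.
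\end{definition}

\section{The Lower Bound for Multi-Layer SSMs}\label{sec:lower}

\begin{theorem}[Composition lower bound]\label{thm:main}
Let $N\ge2$ and $K\ge L\ge1$. Suppose that a possibly randomized $L$-layer SSM answers
every instance of $K$-function composition correctly with probability at least
$\gamma$. Then
\[
d^2p\ \ge\ \frac{\gamma\,(N-1)}{40L^2}.
\]
\end{theorem}

Taking $K=L+3$ and $\gamma=2/3$ gives $d^2p\ge N/(120L^2)$, which also holds trivially
for $N=1$. This implies Theorem~1 of \citet{zubic2026}.

\paragraph{Proof roadmap.}
\emph{(1) Summaries:} the lowest $i$ layers see $f_i$ only through a short summary,
selected by the lowest $i-1$ layers (Lemma~\ref{lem:summary}).
\emph{(2) Exposure:} a short summary exposes few entries of a random table
(Lemma~\ref{lem:exposed}).
\emph{(3) Union bound:} a pointer read from an unexposed entry is spread out, so it
rarely meets an exposed entry of the next table.

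\subsection{The lowest layers see only a summary}

Fix a deterministic SSM. For $0\le i\le L$, write
\[
X_i=(a,f_1,\dots,f_i),
\qquad
Z_i=(h_{1,t_i},\dots,h_{i,t_i}).
\]
Thus $Z_i$ lists the states of the lowest $i$ layers after block $i$. It is a function
of the prefix $X_i$, and $Z_0$ is empty.

\begin{lemma}[Summaries]\label{lem:summary}
For $1\le i\le L$ there is a map $\sigma_i$ with at most $2^{ib}$ values such that
$Z_i$ is determined by $X_{i-1}$ and $\sigma_i(Z_{i-1},f_i)$.
\end{lemma}

\begin{proof}
Knowing $Z_{i-1}$ and $f_i$, we can run layers $1,\dots,i-1$ through block $i$. This
gives $y_{0,t},\dots,y_{i-1,t}$ for every $t$ in the block. These are the inputs of
layers $1,\dots,i$, so they determine the affine maps $T_1,\dots,T_i$ that those layers
apply over the block. Let $\sigma_i(Z_{i-1},f_i)$ be the list of the codes of these
maps. The prefix $X_{i-1}$ determines the state with which every layer enters the
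block, and the codes then give $Z_i$.
\end{proof}

\subsection{A summary exposes few entries}

Let $f:[M]\to[M]$ be uniformly random, and let $\sigma$ be any map defined on such
tables. For each value $s$ taken by $\sigma$, put
\[
\mu_{s,j}(v)=\Pr[f(j)=v\mid\sigma(f)=s].
\]
We say that $\sigma$ \emph{exposes} entry $j$ of a table $g$ if
$\mu_{\sigma(g),j}(g(j))>8/M$.

\begin{lemma}[Exposure]\label{lem:exposed}
If $\sigma$ takes at most $2^\beta$ values, then the expected number of entries of $f$
that it exposes is at most $\beta$.
\end{lemma}

\begin{proof}
Let $r_j=M\mu_{\sigma(f),j}(f(j))>0$, so that entry $j$ is exposed exactly when $r_j>8$.
Given $\sigma(f)=s$, the mean of $1/r_j$ is $|\operatorname{supp}\mu_{s,j}|/M$. Hence
$\E[1/r_j]\le1$. Summing over all $M^M$ tables $g$, we also have
\[
\E\prod_j r_j
=\sum_g\prod_j\mu_{\sigma(g),j}(g(j))
\le\sum_s\sum_g\prod_j\mu_{s,j}(g(j))
=\sum_s1\le2^\beta,
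\]
so $\sum_j\E\ln r_j\le\beta$ by Jensen's inequality. The function $\ln r+1/r-1$ is
nonnegative for $r>0$, and exceeds $1$ for $r>8$ because $8>e^2$. Therefore
\[
\sum_j\Pr[r_j>8]\le\sum_j\E\bigl[\ln r_j+1/r_j-1\bigr]\le\beta.\qedhere
\]
\end{proof}

\subsection{Following the pointer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=N-1$. Choose $a\in[M]$ and $f_1,\dots,f_L:[M]\to[M]$ uniformly and independently.
Extend these tables by $f_i(N)=N$, and let any further tables be the identity. The
correct answer is then $v_L$. By averaging, fix a deterministic SSM that is correct with
probability at least $\gamma$ on this input. All tokens from time $t_L$ onward are
constants, and $Z_L$ contains the state of every layer at time $t_L$. So the SSM's
answer is a function of $Z_L$.

Let $G_0$ be the sure event. For $1\le i\le L$, let $G_i$ be the event that the map
$\sigma_i(Z_{i-1},\cdot)$, on tables $[M]\to[M]$, does not expose entry $v_{i-1}$ of
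$f_i$. We claim that for $0\le i\le L$ and all $z,v$,
\begin{equation}\label{eq:spread}
\Pr[G_i,\ Z_i=z,\ v_i=v]\ \le\ \frac8M\,\Pr[Z_i=z].
\end{equation}
For $i=0$ this holds because $a$ is uniform. For $i\ge1$, condition on $X_{i-1}$. This
fixes the index $j=v_{i-1}$ and the map $\sigma=\sigma_i(Z_{i-1},\cdot)$, and leaves
$f_i$ uniform. Condition further on $\sigma(f_i)=s$. Now $Z_i$ is fixed, by
Lemma~\ref{lem:summary}, and $v_i=f_i(j)$ has law $\mu_{s,j}$. The event
$G_i\cap\{v_i=v\}$ has conditional probability $\mu_{s,j}(v)$ if this number is at most
$8/M$, and $0$ otherwise. Summing over the conditionings that give $Z_i=z$ proves
\eqref{eq:spread}.

Next, $G_{i-1}$, $Z_{i-1}$ and $v_{i-1}$ are determined by $X_{i-1}$, which is
independent of $f_i$. By \eqref{eq:spread} and Lemma~\ref{lem:exposed},
\begin{align*}
\Pr[G_{i-1}\setminus G_i]
&=\sum_{z,v}\Pr[G_{i-1},\ Z_{i-1}=z,\ v_{i-1}=v]\,
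  \Pr[\sigma_i(z,\cdot)\text{ exposes entry $v$ of }f_i]\\
&\le\frac8M\sum_z\Pr[Z_{i-1}=z]\sum_v
  \Pr[\sigma_i(z,\cdot)\text{ exposes entry $v$ of }f_i]
\ \le\ \frac{8ib}{M}.
\end{align*}

Finally, the answer is a function of $Z_L$, so \eqref{eq:spread} shows that with
probability at most $8/M$ the answer is correct and $G_L$ holds. If $G_L$ fails, then
$G_{i-1}\setminus G_i$ occurs for some $i$. Hence
\[
\gamma\ \le\ \frac8M\Bigl(1+\sum_{i=1}^L ib\Bigr)
\ \le\ \frac{8(1+L^2b)}{M}
\ \le\ \frac{40L^2d^2p}{N-1}.\qedhere
\]
\end{proof}

\section{Matching Upper Bound and Depth Hierarchy}\label{sec:upper}

\citet[Theorem~3]{zubic2026} construct a $(K+1)$-layer SSM with $d=1$ and $p=O(\log N)$
that solves $K$-function composition without error. In it, layer $i$ holds $v_{i-1}$
and lets only the entry $f_i(v_{i-1})$ of block $i$ through to layer $i+1$. Their lower
bound applies to $K-3$ layers. Theorem~\ref{thm:main} shows that not even one layer can
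be saved.

\begin{corollary}[Exact depth hierarchy]\label{cor:depth}
For every $K\ge1$, the $K$-function composition problem is solved by $K+1$ layers with
$d^2p=O(\log N)$. Any SSM with at most $K$ layers that solves it with error at most
$1/3$ has $d^2p\ge(N-1)/(60K^2)$.
\end{corollary}

\begin{proof}
The first statement is the construction just cited. The second is
Theorem~\ref{thm:main} with $\gamma=2/3$ and $L\le K$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Where the factor of $L$ is saved.}
The two-party reduction pools the summaries of all blocks into one transcript of
$O(L^2d^2p)$ bits. Here the tables are independent, and each is charged only for its own
summary of $O(Ld^2p)$ bits.

\paragraph{Post-input reasoning.}
The proof allows the answer to be an arbitrary function of $Z_L$. It therefore applies
unchanged when the model generates thought tokens after the input has ended, the
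setting of Proposition~1 of \citet{zubic2026}.

\paragraph{Limitations.}
Like the original theorem, ours concerns the stream order of Definition~\ref{def:task}
and updates that are exactly affine in the state. Rounding after each step can destroy
that property, and we make no claim about such models.

\subsection*{Open problems}

\begin{enumerate}[leftmargin=2.5em,label=\textbf{Q\arabic*.}]
\item \textbf{The cost of an entry.}
Lemma~\ref{lem:exposed} charges a constant number of bits per exposed entry, although
an entry holds about $\log_2N$ bits. How much of this factor can be recovered?
\item \textbf{Longer compositions.}
The proof ignores all tables after the $L$th. How does the least possible $d^2p$ grow
when $K$ is much larger than $L$?
\end{enumerate}

\section{Conclusion}

The composition lower bound for SSMs follows from one invariant: after $i$ tables, the
lowest $i$ layers cannot predict the pointer. Proving this directly removes the need for
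communication complexity, improves the bound to $\Omega(N/L^2)$, and identifies $K+1$ as
the exact depth at which small SSMs can compose $K$ functions.

\appendix

\section{Deferred Details on Finite Precision}\label{app:precision}

We construct the code of Remark~\ref{rem:precision} when \eqref{eq:ssm} holds over
$\mathbb{R}$ and all state coordinates lie in a fixed set $Q$ with $|Q|\le2^p$. Nothing
is assumed about the coefficients of the block map $T$.

Let $D=\{h\in Q^d:T(h)\in Q^d\}$. Whenever a layer applies $T$ over a block, the
entering state lies in $D$. By a fixed rule, choose $u_0,\dots,u_d\in D$, with
repetitions allowed, whose affine hull contains $D$. The code is the list of pairs
$(u_k,T(u_k))$, which takes $2d(d+1)p\le4d^2p$ bits. Given the code and $h\in D$, write
$h=\sum_k\lambda_ku_k$ with $\sum_k\lambda_k=1$. Then $T(h)=\sum_k\lambda_kT(u_k)$, as
required.

\begin{thebibliography}{9}

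\bibitem[Gu and Dao(2024)]{gu2024}
A.~Gu and T.~Dao.
Mamba: Linear-time sequence modeling with selective state spaces.
In \emph{Conference on Language Modeling}, 2024.

\bibitem[Gu et~al.(2022)]{gu2022}
A.~Gu, K.~Goel, and C.~R\'e.
Efficiently modeling long sequences with structured state spaces.
In \emph{International Conference on Learning Representations}, 2022.

\bibitem[Jain et~al.(2007)]{jain2007}
R.~Jain, J.~Radhakrishnan, and P.~Sen.
A theorem about relative entropy of quantum states with an application to privacy in
quantum communication. arXiv:0705.2437, 2007.

\bibitem[Kozachinskiy et~al.(2026)]{kozachinskiy2026}
A.~Kozachinskiy, V.~Opazo, and F.~Urrutia.
Indexing: the beginning and the end. arXiv:2607.22361, 2026.

\bibitem[Mao et~al.(2025)]{mao2025}
X.~Mao, G.~Yang, and J.~Zhang.
Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing.
In \emph{Innovations in Theoretical Computer Science}, LIPIcs 325, 75:1--75:14, 2025.

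\bibitem[Nisan and Wigderson(1993)]{nisan1993}
N.~Nisan and A.~Wigderson.
Rounds in communication complexity revisited.
\emph{SIAM Journal on Computing}, 22(1):211--219, 1993.

\bibitem[Viola(2025)]{viola2025}
E.~Viola.
Communication complexity of pointer chasing via the fixed-set lemma.
arXiv:2507.08919, 2025.

\bibitem[Yehudayoff(2020)]{yehudayoff2020}
A.~Yehudayoff.
Pointer chasing via triangular discrimination.
\emph{Combinatorics, Probability and Computing}, 29(4):485--494, 2020.

\bibitem[Zubi\'c et~al.(2026)]{zubic2026}
N.~Zubi\'c, Q.~Li, Y.~Wang, and D.~Scaramuzza.
On the expressive power and limitations of multi-layer SSMs.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2604.14501.

\end{thebibliography}

\end{document}
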